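# Existence of Nash Equilibria in Games with Shared Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared constraints model safety requirements and common budgets in multi-agent systems. When players randomize independently, the feasible set is typically nonconvex, and the classical existence theorems need not apply. We study which constraints guarantee an equilibrium for every choice of objectives. Under a constraint qualification, each connected component of the feasible set with nonzero Euler characteristic contains a constrained Nash equilibrium, both in convex games and in general-sum Markov games. The proof turns a proximal step with regularized constraints into a self-map of the feasible set. Our main result is the converse for convex games: apart from low-dimensional cases, if every component has Euler characteristic zero, then some game on the same strategy sets has no equilibrium. We also give a $3\times3$ counterexample to a recently claimed existence theorem. As an application, two players who share $n$ channels under a small collision budget are guaranteed an equilibrium exactly when $n$ is even.

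## 1 INTRODUCTION

Agents with different objectives often have to respect a common requirement. Vehicles must keep the risk of collision small, transmitters must limit interference, and producers must stay within an emission cap. The standard solution concept is the constrained Nash equilibrium (NE): a feasible profile from which no player has a profitable feasible deviation.

Two classical hypotheses guarantee its existence. Rosen (1965) requires the feasible set to be convex. Debreu (1952), and Altman and Shwartz (2000) for Markov games, require a feasible reply to every behavior of the other players. Both fail in simple examples. Let two players choose among $n$ channels, and bound their collision probability by $\alpha<1/n$. The constraint is bilinear, and there is no feasible reply to the uniform strategy.

Potential games avoid this difficulty, because a constrained minimizer of the potential is an equilibrium (Alatur et al., 2023). For such games, Jordan, Barakat and He (2024) designed a learning algorithm based on two observations. Adding a proximal term to the constraint gives a convex inner approximation of the feasible set. Playerwise gradient domination then turns a Karush–Kuhn–Tucker (KKT) point into an equilibrium, although strong duality fails. Their work does not consider existence without a potential. Jordan and Kamgarpour (2026) asked whether playerwise convexity of the constraints suffices for existence, and claimed that it does under a constraint qualification. We show that this claim is incorrect, which leaves the following question:

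> *Which **shared nonconvex constraints** guarantee a Nash equilibrium for **all** objectives of the players?*

We answer it in terms of the Euler characteristic $\chi$.

- We prove that, under a constraint qualification, every component $C$ of the feasible set with $\chi(C)\neq0$ contains a constrained NE (Theorem 1). This covers general-sum Markov games, where the qualification holds for almost all thresholds.
- We prove that the criterion is necessary for convex games, without changing the players or their strategy sets (Theorem 2). This requires that each player's opponents control at least three coordinates in total and, with several constraints, a stronger qualification. For finite games the criterion is necessary once duplicate actions are allowed (Theorem 3).
- We give explicit games without equilibria (Proposition 1), and we decide existence under small collision budgets for $m$ players and $n\ge m$ channels (Corollary 2).

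**Table 1:** Conditions on the feasible set $F$ that guarantee a constrained NE.

| | Condition | Games |
|---|---|---|
| Debreu (1952); Altman and Shwartz (2000) | feasible replies to all profiles | convex; Markov |
| Rosen (1965) | $F$ convex | convex |
| Alatur et al. (2023) | $F$ nonempty | Markov potential |
| *This work* | some component has $\chi\ne0$ | convex (with converse); Markov |

### Related Works

**Games with Shared Constraints.** The closest work is Jordan and Kamgarpour (2026), which we discuss in Remark 1. Ni, Maddux and Kamgarpour (2025) study existence for constrained *correlated* equilibria, where the players may use joint randomization.

**Equilibria on Nonconvex Sets.** It is known that vector fields on sufficiently regular compact sets with $\chi\ne0$ have first-order stationary points (Ben-El-Mechaiekh and Kryszewski, 1997; Cornet, 2002; Simsek et al., 2007). The topological step of Theorem 1 is an instance of this principle, and we do not claim it as new. Cornet and Czarnecki (2000) prove a converse for arbitrary fields. This does not produce a game, since a player's best reply cannot depend on that player's own strategy. Respecting this restriction is the main difficulty in Theorem 2.

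**Removing Fixed Points.** Cancelling intersections of opposite sign goes back to Whitney (1944). O'Neill (1953) removes sets of fixed points of index zero, and Govindan and Wilson (2005) do so in unconstrained finite games using duplicate strategies. The reporting device in our proof of Theorem 3 follows the imitation games of McLennan and Tourky (2005).

**Regularized Constraints.** Adding a proximal term to nonconvex constraints was proposed in optimization by Ma et al. (2020) and Boob et al. (2023). Its combination with playerwise gradient domination is due to Jordan, Barakat and He (2024).

## 2 PRELIMINARIES

A game with shared constraints consists of:

- Players $i=1,\dots,m$, with $m\ge2$, and compact convex strategy sets $X_i\subset\mathbb R^{d_i}$ with nonempty interior. We write $X=\prod_iX_i$ and $d=\sum_id_i$. Simplices are viewed inside their affine hulls.
- Losses $\ell_1,\dots,\ell_m$ that are $C^1$ near $X$.
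- Costs $c_1,\dots,c_k$ that are $C^2$ near $X$, and thresholds $\alpha\in\mathbb R^k$.

The feasible set $F=\{x\in X: c_j(x)\le\alpha_j\text{ for all }j\}$ is assumed nonempty. A profile is *strictly feasible* if all these inequalities are strict. The subscript $-i$, on a point or a set, deletes the coordinates of player $i$.

**Convex and Markov Games.** The game is *convex* if $\ell_i$ and all $c_j$ are convex in $x_i$, for every $i$. Mixed extensions of finite games are convex.

In a *Markov game*, the state and action sets are finite and $X_i$ is the set of stationary randomized policies. Losses and costs are expected discounted sums, under an initial distribution with full support. They are rational functions of $x$ and need not be convex in $x_i$.

**Gradient Domination.** Both classes have the following property.

> **(G)** For every $i$, $x_{-i}$ and $\lambda\in\mathbb R^k_{\ge0}$, each first-order stationary point of $(\ell_i+\lambda\cdot c)(\cdot,x_{-i})$ on $X_i$ is a global minimizer.

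This is clear for convex games. In a Markov game, the function in (G) is the value $V$ of a Markov decision process. The gradient domination lemma of Agarwal et al. (2021) gives
$$V(x_i)-\min V\le D\max_{y_i\in X_i}\langle\nabla V(x_i),x_i-y_i\rangle,$$
where $D$ is finite when the initial distribution has full support.

**Nash Equilibria.** A profile $x\in F$ is a *constrained $\epsilon$-NE* if $\ell_i(x)\le\ell_i(y_i,x_{-i})+\epsilon$ whenever $(y_i,x_{-i})\in F$. For $\epsilon=0$ it is a *constrained NE*.

When $k=1$, the *cost game* is the unconstrained game in which every loss equals $c$. By (G) with zero losses, its NE are exactly the stationary points of $c$ on $X$.

## 3 A PROXIMAL MAP ON THE FEASIBLE SET

A first idea is to show that the components of $F$ are contractible, and then to apply a fixed point theorem to the best replies. The next example shows that this cannot work in general. For $n=3$ it is the game of Shapley (1964) with a bound on the probability of a tie.

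**Proposition 1.** *Let $n\ge3$ be odd. Two players choose $a,b\in\mathbb Z_n$. Player 1 earns $1$ if $a=b+1$, player 2 earns $1$ if $b=a+1$, and all other rewards are zero. Under the constraint $\Pr(a=b)\le\alpha$, with $0\le\alpha<1/n$, there is no constrained NE.*

*Proof.* Let $(x,y)$ be a constrained NE. Since $\langle x,y\rangle<1/n$, neither strategy is uniform.

Suppose that $y$ has full support. Linear programming duality for player 2 gives $\mu\ge0$ such that $x_{b-1}-\mu x_b$ does not depend on $b$. The numbers $w_b=x_b-1/n$ then satisfy $w_{b-1}=\mu w_b$. They have a common sign and sum to zero, so $x$ is uniform, a contradiction.

Hence some $a\notin\operatorname{supp}y$ has $a-1\in\operatorname{supp}y$. This action gives player 1 a positive reward at zero cost, so player 1 uses no action with zero reward. Thus $\operatorname{supp}x\subseteq\operatorname{supp}y+1$. By symmetry, $\operatorname{supp}x\subseteq\operatorname{supp}x+2$. As $n$ is odd, $x$ has full support, which the symmetric version of the previous paragraph excludes. ∎

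**Remark 1.** Theorem 3.4 of Jordan and Kamgarpour (2026) asserts existence in every feasible convex game satisfying their Assumption 3.1. For one constraint, that assumption says that each partial gradient $\nabla_{x_i}c$ is nonzero wherever the constraint is active. Proposition 1 satisfies it, even within the affine hulls of the simplices, and is therefore a counterexample. Their Lemma 3.7, which states that the components of $F$ are contractible, also fails: for $0<\alpha<1/n$ we have $\chi(F)=0$ (Appendix A.4). The example does not concern their learning results for potential games.

We use local steps instead of best replies. Let $L>0$ be a Lipschitz constant of all $\nabla c_j$ on $X$. For $z\in\mathbb R^d$, define
$$F_z=\{y\in X:\ c_j(y)+L\|y-z\|^2\le\alpha_j\text{ for all }j\}.$$
This set is convex and contained in $F$, and it contains $z$ when $z\in F$. With $v=(\nabla_{x_i}\ell_i)_i$, let
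$$T(x)=\arg\min_{y\in F_x}\big\{\langle v(x),y\rangle+L\|y-x\|^2\big\},\qquad x\in F.\tag{1}$$

This is the update of Jordan, Barakat and He (2024), with the potential replaced by a linear term that exists in any game. Its iterates need not converge. We only use that the segment from $x$ to $T(x)$ lies in $F$, so that $T$ is homotopic to the identity on each component.

## 4 EXISTENCE CRITERION AND ITS CONVERSE

We begin with the constraint qualification.

**Assumption 1.** For every $x\in F$ there is $y\in X$ with $\langle\nabla c_j(x),y-x\rangle<0$ for all $j$ such that $c_j(x)=\alpha_j$.

- This is the Mangasarian–Fromovitz condition. It concerns only feasible profiles, and the players may move jointly.
- In Markov games, and hence in finite games, it holds for almost every $\alpha$. For $k=1$ it fails for only finitely many $\alpha$ (Lemma 2).
- It implies that $F$ has finitely many components, each with a well-defined Euler characteristic (Lemma 1).

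**Sufficiency.**

**Theorem 1.** *Consider a convex game or a Markov game satisfying Assumption 1. Every component $C$ of $F$ with $\chi(C)\ne0$ contains a constrained NE.*

*Proof idea.* The Lefschetz number of $T$ on $C$ is $\chi(C)$, so $T$ has a fixed point. The proximal terms have zero gradient there, which gives KKT conditions with a multiplier common to all players. Property (G) makes this point an equilibrium. See Appendix A.1. ∎

For one constraint, the criterion can be checked in the cost game.

**Corollary 1.** *A Markov game with $k=1$ has a constrained NE, whatever the losses, in each of the following cases:*

1. *Every NE of the cost game has cost below $\alpha$.*
2. *The cost has a unique minimizer on $X$, and $\alpha-\min_Xc$ is positive and sufficiently small.*

The condition of Altman and Shwartz (2000), that strictly feasible replies always exist, implies the first case.

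**Necessity.** A feasible profile that no player can leave is an equilibrium for all losses. The next assumption excludes such profiles.

**Assumption 2.** For every $x\in F$ there are a player $i$ and $y_i\in X_i$ such that $(y_i,x_{-i})$ is strictly feasible.

For playerwise convex costs, Assumption 2 implies Assumption 1. For $k=1$ the two are then equivalent, because a negative sum $\sum_i\langle\nabla_{x_i}c,y_i-x_i\rangle$ has a negative term.

**Theorem 2.** *Fix strategy sets and playerwise convex constraints satisfying Assumption 2. Suppose that $d-d_i\ge3$ for every $i$. The following are equivalent:*

*(a) Some component of $F$ has nonzero Euler characteristic.*

*(b) Every convex game with these strategy sets and constraints has a constrained NE.*

*(c) Every such game with losses $\ell_i(x)=\frac12\|x_i-\sigma_i(x_{-i})\|^2$, where the $\sigma_i$ are smooth, has a constrained $\epsilon$-NE for every $\epsilon>0$.*

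*Proof idea.* We start from replies $\sigma_i$ that nearly minimize the constraint violation. Their fixed points carry signs, which sum to $\chi(C)$ in each component $C$. We join two fixed points of opposite sign by a feasible arc. We then deform the replies until the arc is an isolated solution curve of all but one of the $d$ fixed point equations. Changing the remaining equation along the arc removes both points. Each deformation sweeps out a surface, and the condition $d-d_i\ge3$ lets us keep new fixed points off that surface. See Appendix A.2. ∎

In finite games the losses must be multilinear. A *duplication* replaces each action set $A_i$ by $A_i\times B_i$, with $B_i$ finite and nonempty. The costs ignore the second coordinate, while the losses may depend on it.

**Theorem 3.** *Fix finite action sets and constraints satisfying Assumption 2. Some component of $F$ has nonzero Euler characteristic if and only if every finite game on every duplication has a constrained NE.*

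The proof is in Appendix A.3. No dimension condition is needed. For one constraint, the theorem applies to every cost function at all but finitely many thresholds.

## 5 APPLICATION TO COLLISION AVOIDANCE

Let $m$ players choose among $n\ge m$ channels, and let $c$ be the probability that some two of them choose the same channel. Let $\alpha_*$ be the least positive cost of a NE of the cost game. It exists because the uniform profile is such a NE, and these costs take finitely many values by Lemma 2.

**Corollary 2.** *Let $0<\alpha<\alpha_*$. Every finite game with these action sets and the constraint $c\le\alpha$ has a constrained NE, unless $m=2$ and $n$ is odd. In that case some game has none. For $m=2$ we have $\alpha_*=1/n$.*

For example, a collision budget of $10\%$ between two players guarantees an equilibrium with four channels, but not with three or five. None of the classical conditions in Table 1 covers the four-channel case for general losses. The proof is in Appendix A.4.

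## 6 CONCLUSION

We characterized, under the stated qualifications, the shared constraints that guarantee an equilibrium in convex and finite games. The sufficient condition extends to general-sum Markov games.

Several cases remain open. We prove no converse for a fixed Markov game with several states. Theorem 2 omits the dimensions $d-d_i\le2$, and Theorems 1–3 say nothing about thresholds at which the relevant qualification fails. The complexity of computing the equilibria of Theorem 1 is a further question.

# Supplementary Materials

## A PROOFS FOR SECTIONS 4 AND 5

The standard results cited as Facts 1–3 are stated in Appendix B.

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Under Assumption 1, $T$ is continuous and $F$ is a retract of an open subset of $\mathbb R^d$.*

*Proof.* Let $x\in F$ and take $y$ from Assumption 1. For small $\theta>0$, the point $x+\theta(y-x)$ satisfies all inequalities defining $F_x$ strictly. Hence $F_z$ has such a Slater point for every $z$ in an open neighborhood $O$ of $F$.

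The correspondence $z\mapsto F_z$ has a closed graph. It is lower semicontinuous on $O$, because Slater points are dense in the convex set $F_z$ and remain Slater points when $z$ moves slightly. By Berge's maximum theorem, $T$ is continuous. So is the map sending $z$ to its nearest point in $F_z$, and this map retracts $O$ onto $F$. ∎

**Lemma 2.** *In a Markov game, the thresholds violating Assumption 1 form a null set. For $k=1$ they are the costs of the NE of the cost game, and there are finitely many.*

*Proof.* Suppose the assumption fails at $x$. The minimax theorem gives a nonzero $\lambda\ge0$, supported on the active constraints, such that $x$ is stationary for $\lambda\cdot c$ on $X$. Restrict the active costs to the relatively open face of $X$ containing $x$. The active thresholds form a critical value of this restriction. There are finitely many faces and active sets, so Sard's theorem gives the first claim.

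For $k=1$, the assumption fails exactly when some stationary point has cost $\alpha$. These values form a semialgebraic null subset of $\mathbb R$, which is finite. ∎

*Proof of Theorem 1.* The maps $x\mapsto x+\theta(T(x)-x)$, for $\theta\in[0,1]$, form a homotopy in $F$ and hence preserve $C$. By Lemma 1 and Fact 1, $T$ has a fixed point $x\in C$.

Problem (1) is convex and has a Slater point. Its KKT conditions at the solution $y=x$ give $\lambda\ge0$ with $\lambda\cdot c(x)=\lambda\cdot\alpha$ and
$$\Big\langle v(x)+\sum_j\lambda_j\nabla c_j(x),\,y-x\Big\rangle\ge0\qquad\text{for all }y\in X.$$
Take $y=(y_i,x_{-i})$. By (G), $x_i$ minimizes $(\ell_i+\lambda\cdot c)(\cdot,x_{-i})$. If $y\in F$, then
$$\ell_i(x)+\lambda\cdot\alpha\le\ell_i(y)+\lambda\cdot c(y)\le\ell_i(y)+\lambda\cdot\alpha .$$
Thus $x$ is a constrained NE. ∎

*Proof of Corollary 1.* Let $G(x)$ be the projection of $x-\nabla c(x)/(2L)$ onto $X$. The fixed points of $G$ are the NE of the cost game. By the descent lemma, $c\le c(x)$ on the segment from $x$ to $G(x)$. So $G$ preserves $F$ and is homotopic to the identity there.

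Under Assumption 1, the fixed points in $F$ satisfy $c<\alpha$, so $F$ and $X$ coincide near them. Fact 1 gives
$$\chi(F)=\text{the total index of the fixed points of }G:X\to X\text{ with }c<\alpha.\tag{2}$$

In case 1, Assumption 1 holds by Lemma 2, and (2) gives $\chi(F)=\chi(X)=1$. In case 2, Assumption 1 holds by Lemma 2, and $F$ is contractible by Fact 2. In both cases some component has $\chi\neq0$, and Theorem 1 applies. ∎

### A.2 Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. It remains to construct a game violating (c) when all components have $\chi=0$.

**Notation.** Define
$$g=\max_j(c_j-\alpha_j),\qquad U=\operatorname{int}X\cap\{g<0\},\qquad\varphi_i(z)=\min_{y_i\in X_i}g(y_i,z).$$
The function $g$ is playerwise convex, and $\varphi_i$ is continuous on $X_{-i}$. By Assumption 2 and compactness, there is $\delta>0$ such that
$$\min_i\varphi_i(x_{-i})\le-2\delta\qquad\text{for all }x\in F.\tag{3}$$

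A *reply profile* $\sigma$ consists of smooth maps $\sigma_i:\mathbb R^{d-d_i}\to\mathbb R^{d_i}$ with $\sigma_i(X_{-i})\subset\operatorname{int}X_i$. We set
$$E_i(x)=x_i-\sigma_i(x_{-i}),\qquad\Gamma_i=\{E_i=0\},\qquad Z_i=F\cap\bigcap_{l\ne i}\Gamma_l .$$
A *zero* always means a zero of $E=(E_i)_i$ in $F$. Zeros lie in $\operatorname{int}X$, and distinct zeros have distinct projections $x_{-i}$ for every $i$. A zero is *nondegenerate* if $\det DE\ne0$ there, and its *sign* is the sign of this determinant.

**Lemma 3.** *There is $\beta\in(0,\delta]$ with the following property: any two points of $\operatorname{int}X\cap\{g<-\delta\}$ in the same component of $F$ lie in the same component of $\operatorname{int}X\cap\{g<-\beta\}$. Moreover, some reply profile satisfies*

- **(A1)** *$g(\sigma_i(z),z)<0$ whenever $\varphi_i(z)\le-\beta$;*
- **(A2)** *all zeros are nondegenerate and satisfy $g<-\delta$;*

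*and the signs of its zeros sum to $\chi(C)$ in each component $C$.*

*Proof.* For $b\in(0,\delta]$, call $\sigma$ *$b$-accurate* if $g(\sigma_i(z),z)<\varphi_i(z)+b/m$ for all $i$ and $z\in X_{-i}$. Locally in $z$, a constant interior reply has this property. A smooth partition of unity and playerwise convexity give a $b$-accurate profile.

Let $\sigma$ be $b$-accurate, and let $c_j$ be active at $x\in F$. All $\varphi_i(x_{-i})$ are nonpositive, so convexity and (3) give
$$\langle\nabla c_j(x),-E(x)\rangle\le\sum_ig(\sigma_i(x_{-i}),x_{-i})<-2\delta+b<0.$$
By compactness, there is $\eta_0\in(0,1]$ such that $S_\eta=\mathrm{Id}-\eta E$ maps $F$ into $X\cap\{g<0\}$ for all $0<\eta\le\eta_0$.

First take $b=\delta$. The compact set
$$S_{\eta_0}(F)\ \cup\ \{S_\eta(x):x\in F,\ g(x)\le-\delta,\ 0\le\eta\le\eta_0\}$$
lies in $\{g<-\beta\}$ for some $\beta\in(0,\delta]$. Each component $C$ is path connected by Lemma 1, so this set contains a path between any two points of $C\cap\{g\le-\delta\}$. If the endpoints are interior, a slight contraction toward one of them moves the path into $\operatorname{int}X$, and a short segment restores the other endpoint. This proves the first claim.

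Now take $b=\beta$. Accuracy implies (A1). With (3), it also implies $g<-\delta$ at every zero. By Sard's theorem, adding small constants to the $\sigma_i$ makes all zeros nondegenerate while preserving accuracy. The zeros are the fixed points of $S_{\eta_0}$, and their indices are their signs. Fact 1 gives the last claim. ∎

Call a reply profile *admissible* if it satisfies (A1) and (A2). A $C^1$-small perturbation preserves admissibility. It moves the zeros slightly and preserves their number and signs.

We next need a lemma on Jacobians along an arc. Number the coordinates so that coordinate $1$ belongs to player 1 and coordinate $d$ to player $m$. Call $u\in\mathbb R^d$ *good* if $u_{-i}\ne0$ for all $i$ and $u\notin\operatorname{span}(e_1,e_d)$. The vectors that are not good form a finite union of subspaces of codimension at least two.

For good $u$, let $\mathcal J(u)$ be the set of matrices $J$ with rows $J_2,\dots,J_d\in\mathbb R^d$ such that

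- $Ju=0$;
- $J_a$ agrees with $e_a$ on the coordinates of the player who owns coordinate $a$.

Put $\Delta(u,J)=\det(u,J_2,\dots,J_d)$. We fix the parameter sets
$$I=[-1,6],\qquad I_0=[-1,2]\cup[3,6],\qquad M=[1,4].$$

**Lemma 4.** *Let $u(t)$, $t\in I$, be a smooth path of good vectors. Suppose $J(t)\in\mathcal J(u(t))$ is given smoothly near $I_0$, and $\Delta(u(t),J(t))$ has the same nonzero sign throughout. Then $J|_{I_0}$ extends smoothly to $I$ with these properties.*

*Proof.* Say the sign is positive. Since $u_{-i}\ne0$, the sets $\mathcal J(u(t))$ form a smooth bundle of affine spaces. Start with any smooth extension. Let $J'$ be $J$ without its last row. Call $J'$ *bad* if its rank is below $d-2$ or its last column is zero.

**Step 1: Choosing the last row.** Suppose $J'$ is not bad. Its kernel is then a plane $\operatorname{span}(u,w)$. A kernel vector supported on the coordinates of player $m$ must be a multiple of $e_d$, and hence zero. So $u_{-m}$ and $w_{-m}$ are independent, and $\langle J_d,w\rangle$ takes every real value as $J_d$ ranges over the permitted rows. The determinant $\Delta$ is a nonzero multiple of this quantity. The last rows with $\Delta>0$ therefore form a nonempty open convex set.

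It now suffices to perturb $J'$ slightly, away from $I_0$, so that it is never bad outside a small neighborhood of $I_0$. Inside that neighborhood the old last row still gives $\Delta>0$. A partition of unity then supplies the last row on all of $I$.

**Step 2: Avoiding bad matrices.** We let row $a$ vary in the linear space
$$H_a=\begin{cases}\{u,e_1\}^\perp&\text{for rows of player }1,\\ \{u,e_d\}^\perp&\text{for rows of player }m,\\ u^\perp&\text{otherwise.}\end{cases}$$
After a small perturbation in these spaces, invertible row operations within each player's rows restore the required form. They do not affect badness. Since $u$ is good, the first two spaces are distinct hyperplanes of $u^\perp$.

There are $d-d_m-1\ge2$ rows not owned by player $m$, and the last entry of each can vary freely. So a zero last column is a condition of codimension at least two.

For the rank, consider a relation $\sum_a\theta_aJ_a=0$ among the $d-2$ rows, with $\theta$ taken up to scaling.

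- If $\theta$ is supported on the rows of one player $i\in\{1,m\}$, it has at most $d_i-2$ parameters and imposes $d-2$ independent equations.
- Otherwise it has at most $d-3$ parameters and imposes $d-1$ independent equations.

In both cases the equations exceed the parameters by at least two. By Fact 3, a generic path avoids all bad matrices. ∎

**Lemma 5.** *Suppose an admissible profile has zeros $p,q$ of opposite sign in the same component of $F$. Then there is an admissible profile with two fewer zeros and the same sum of signs in every component.*

*Proof.* Write $E=(h,\hat E)$, where $h$ is the first scalar coordinate. The proof has four steps.

**Step 1: An arc from $p$ to $q$.** Near $p$, the set $\{\hat E=0\}$ is a curve with tangent $DE(p)^{-1}e_1$, along which $h$ has nonzero derivative. Write $DE(p)=\mathrm{Id}+N$. The off-diagonal blocks of $N$ can be perturbed freely by adding small localized linear terms to the $\sigma_i$. The expansion $e_1-Ne_1+N^2e_1-\cdots$ shows that no coordinate of $(\mathrm{Id}+N)^{-1}e_1$ vanishes identically in $N$. We may thus assume that the tangent has no zero coordinate, and likewise at $q$.

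By Lemma 3, $p$ and $q$ lie in one component $V$ of $\operatorname{int}X\cap\{g<-\beta\}$. Parametrize short pieces of the two curves in $V$ by a regular map $\gamma$ on a neighborhood of $I_0$, with $\gamma(0)=p$ and $\gamma(5)=q$. Orient them so that $s=h\circ\gamma$ is positive in $(0,5)$ and negative outside $[0,5]$. On these pieces,
$$\gamma=\tilde\gamma+se_1,\qquad\text{where }\tilde\gamma=(\sigma_1(\gamma_{-1}),\gamma_{-1})\in\Gamma_1.\tag{4}$$

Extend $\gamma_{-1}$ to an embedded arc on $I$ in the connected open set $V_{-1}$, avoiding the projections of the other zeros. By (A1), $\tilde\gamma$ lies in $U$. Extend $s$, positive on $(0,5)$ and small enough that the curve $\gamma$ defined by (4) also lies in $U$. We can further arrange:

- (i) $\gamma'(t)$ is good for all $t$, and every $\gamma_{-i}$ is injective;
- (ii) $\tilde\gamma_{-i}(t')\ne\gamma_{-i}(t)$ for all $i\ne1$, $t'\in I$ and $t\in M$.

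Both hold for parameters near $I_0$. Indeed, every coordinate of $\gamma$ is strictly monotone on each short piece, $p_{-i}\ne q_{-i}$, and $s>0$ on $M$. Elsewhere, a violation imposes at least two equations on one parameter, or $d-d_i\ge3$ equations on two parameters. By Fact 3, a small perturbation of $\tilde\gamma$, supported away from $I_0$ and with $s$ fixed, achieves (i) and (ii). A $C^1$-small change of $\sigma_1$ restores (4).

**Step 2: Two operations.** Put $\gamma^1=\tilde\gamma$ and $\gamma^l=\gamma$ for $l\ge2$.

*Grafting.* Take a player $i$, a compact interval $K\subset I$, and a smooth map $R$ defined near $\gamma_{-i}(K)$ with $(R(z),z)\in U$. Replace $\sigma_i$ by $(1-\psi)\sigma_i+\psi R$. Here $\psi$ is a cutoff with values in $[0,1]$, equal to one near $\gamma_{-i}(K)$ and supported in a thin neighborhood of this arc. By playerwise convexity, the result is a reply profile satisfying (A1). Define the *swept surface*
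$$W=\big\{\big((1-\theta)\sigma_i(z)+\theta R(z),\,z\big):\ z\in\gamma_{-i}(K),\ \theta\in[0,1]\big\}.$$
Every old or new zero with $x_{-i}\in\operatorname{supp}\psi$ lies in $Z_i$ and close to $W$. If the support is thin enough, these zeros lie in any prescribed neighborhood of $W\cap Z_i$. In particular, if $W\cap Z_i=\emptyset$, then grafting changes neither the zeros nor $E$ near them.

*Clearing.* Let $W'\subset W$ be compact, and suppose that $B=W'\cap Z_i$ is disjoint from $\gamma^l(I)$ for every $l\neq i$. We claim that a $C^1$-small change of the $\sigma_l$, $l\ne i$, makes $W'\cap Z_i$ empty, while leaving each $\sigma_l$ unchanged near $(\gamma^l(I)\cap\Gamma_l)_{-l}$.

Both $B$ and $\gamma^l(I)\cap\Gamma_l$ lie in the graph $\Gamma_l$. As they are disjoint, so are their projections. Choose a cutoff $\psi_l$ equal to one near $B_{-l}$ and zero near the other projection. The set $E_{-i}(W')$ is contained in a smooth image of a rectangle, so it is null in $\mathbb R^{d-d_i}$. Pick a small vector $(b_l)_{l\ne i}$ outside it, and replace each $\sigma_l$ by $\sigma_l+\psi_lb_l$. A point of the new $W'\cap Z_i$ would lie near $B$, where all cutoffs equal one. The old map $E_{-i}$ would take the value $(b_l)_{l\neq i}$ there, which is impossible. This proves the claim.

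**Step 3: Making $\gamma$ a regular solution curve of $\hat E=0$.** Near $I_0$, the matrix $J(t)=D\hat E(\gamma(t))$ belongs to $\mathcal J(\gamma'(t))$. Its rows are orthogonal to $\gamma'(t)$, so
$$\det DE(\gamma(t))=\frac{s'(t)}{\|\gamma'(t)\|^2}\,\Delta(\gamma'(t),J(t)).$$
We have $s'(0)>0>s'(5)$, and $p,q$ have opposite signs. Hence $\Delta$ has the same sign on both short pieces. Extend $J$ to $I$ by Lemma 4.

By (i), there are smooth functions $\tau_i$ near $\gamma_{-i}(I)$ with $\tau_i(\gamma_{-i}(t))=t$. For each coordinate $a\ge2$ owned by player $i$, define
$$R_i^{(a)}(z)=\gamma^{(a)}(\tau)-\big\langle (J_a(\tau))_{-i},\,z-\gamma_{-i}(\tau)\big\rangle,\qquad\tau=\tau_i(z),$$
where the superscript $(a)$ selects coordinate $a$. Let the first coordinate of $R_1$ be that of $\sigma_1$. Since $J\gamma'=0$, the function $x^{(a)}-R_i^{(a)}(x_{-i})$ has value $0$ and gradient $J_a(t)$ at $\gamma(t)$. For $t\in I_0$, the maps $R_i$ and $\sigma_i$ therefore agree to first order at $\gamma_{-i}(t)$.

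We graft $R_i$ over $K=M$, for $i=1,\dots,m$ in turn.

- For $i=1$, the swept surface is just $\tilde\gamma(M)\subset\Gamma_1$. It contains no zero, so it misses $Z_1$.
- For $i\ge2$, the swept surface misses $\tilde\gamma(I)$ by (ii). By (i), it meets $\gamma(I)$ only in $\gamma(M)$, which is disjoint from $\Gamma_1\supset Z_i$ because $s>0$ on $M$. We can therefore clear the whole surface before grafting.

Clearing preserves (4), the end pieces, and the values and derivatives along $\gamma$ that have already been installed. The resulting profile is admissible. It has the same zeros, except that those other than $p,q$ may have moved slightly. For all $t\in I$ it satisfies
$$\hat E(\gamma(t))=0,\qquad\operatorname{rank}D\hat E(\gamma(t))=d-1,\qquad h(\gamma(t))=s(t).\tag{5}$$

**Step 4: Removing $p$ and $q$.** Let $K=[-\frac12,\frac{11}2]$. By (5), $\hat E$ is injective on small discs normal to $\gamma$. So $\gamma(K)$ has an open neighborhood $O$ in which $\hat E$ vanishes only on $\gamma$. For $O$ thin enough, this persists under $C^1$-small perturbations that keep $\hat E=0$ on $\gamma$.

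Choose a smooth function $\kappa\ge0$, supported in $K$, with $\kappa>s$ on $I$. Take it so close to $\max(s,0)$ that $\tilde\gamma+\kappa e_1$ lies in $U$. Let
$$R(z)=\sigma_1(z)+\kappa(\tau_1(z))\,e_1,$$
and let $W$ be the surface swept by grafting $R$ over $K$. By (i), $W\setminus O$ misses $\gamma(I)$. Clear this set, so that $W\cap Z_1\subset O$, and then graft $R$.

This graft does not change $\hat E$. Any remaining zero over the support of the cutoff lies in $O$, and hence on $\gamma$. But the new value of $h$ on $\gamma$ is $s-\kappa<0$, so there is no such zero. For a thin support, the only old zeros over it were $p$ and $q$. Exactly these two have been removed. ∎

*Proof of Theorem 2.* Suppose every component has $\chi=0$. Start with the profile of Lemma 3, which has finitely many zeros, and apply Lemma 5 until none remain. Set $\ell_i=\frac12\|E_i\|^2$.

Every $x\in F$ admits a profitable and strictly feasible deviation:

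- If $g(x)<0$, choose $i$ with $E_i(x)\ne0$ and move $x_i$ slightly toward $\sigma_i(x_{-i})$.
- If $g(x)=0$, choose $i$ by (3). By (A1), the reply $\sigma_i(x_{-i})$ is strictly feasible. It therefore differs from $x_i$, and it reduces a positive loss to zero.

The same deviation remains profitable and strictly feasible near $x$. By compactness, there is $\epsilon>0$ such that every $x\in F$ admits $i$ and $y_i$ with
$$g(y_i,x_{-i})<0,\qquad\ell_i(y_i,x_{-i})<\ell_i(x)-\epsilon.\tag{6}$$
Thus (c) fails. ∎

### A.3 Proof of Theorem 3

Taking marginals on the $A_i$ is a linear surjection with a linear section. The feasible set of a duplication is the preimage of $F$, so it deformation retracts onto a copy of $F$ along straight lines. Assumption 2 is also preserved. Theorem 1 now gives the forward implication.

Conversely, suppose all components have $\chi=0$. After a first duplication we may assume $|A_i|\ge4$, so Theorem 2 applies. By (6) and convexity, every $x\in F$ admits a feasible deviation with
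$$\langle E_i(x),y_i-x_i\rangle<-\epsilon.\tag{7}$$

Let $Y_i$ be a finite $\rho$-net of the simplex $X_i$. Each player $i$ now chooses an action $a_i$ and a *report* $z^i\in\prod_lY_l$. Write $[a_i]$ for the vertex of $X_i$ corresponding to $a_i$, and read player indices cyclically. Give player $i$ the loss
$$\langle E_i(z^{i+1}),[a_i]\rangle+\sum_{l\ne i}\|z^i_l-[a_l]\|^2+\|z^i_i-z^{i+1}_i\|^2 .$$
The first term does not involve the player's own report. The other terms do not involve the player's own action.

Suppose there is a constrained NE, with action marginals $x\in F$. Reports do not affect the costs, so every report in its support minimizes the expectation of the quadratic terms. Hence $\|z^i_l-x_l\|\le\rho$ for $l\ne i$. Likewise, $z^i_i$ is within $\rho$ of the mean of $z^{i+1}_i$, and so within $2\rho$ of $x_i$.

The expected first term is $\langle\bar E_i,x_i\rangle$, where $\bar E_i$ is the mean of $E_i(z^{i+1})$. By uniform continuity, $\|\bar E_i-E_i(x)\|<\epsilon/2$ if $\rho$ is small enough. A simplex has diameter $\sqrt2$, so the deviation in (7), with the distribution of reports unchanged, is feasible and profitable. This is a contradiction. ∎

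### A.4 Proof of Corollary 2

For $0<\alpha<\alpha_*$, Assumption 1 holds by Lemma 2, and $\chi(F)$ does not depend on $\alpha$ by (2). By Fact 2, it equals the Euler characteristic of $\{c=0\}$.

This set is the complex $\operatorname{Hom}(K_m,K_n)$ of Babson and Kozlov (2006). It has one cell of dimension $\sum_i(|S_i|-1)$ for each tuple of pairwise disjoint nonempty supports $S_1,\dots,S_m$. Inclusion–exclusion over the empty supports gives
$$\chi(F)=\sum_{j=0}^m(-1)^j\binom mj(1-j)^n .$$
The partial fraction identity
$$\sum_{j=0}^m\frac{(-1)^j\binom mj}{1+(j-1)t}=\frac{m!\,t^m}{\prod_{j=0}^m(1+(j-1)t)}$$
shows that $(-1)^{n-m}\chi(F)/m!$ is the coefficient of $t^{n-m}$ in
$$\frac1{(1-t^2)\prod_{l=2}^{m-1}(1-lt)} .$$
This coefficient is positive unless $m=2$ and $n$ is odd. When it is positive, some component has $\chi\ne0$, and Theorem 1 applies.

For $m=2$, let $(x,y)$ be a NE of the cost game with positive cost. That cost equals $\min_bx_b$, so $x$ has full support. Then $y$ is uniform and the cost is $1/n$. Hence $\alpha_*=1/n$, and Proposition 1 settles the exceptional case. ∎

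## B BACKGROUND IN TOPOLOGY

**Fact 1** (Lefschetz–Hopf; Brown, 1971). Let $C$ be a compact retract of an open subset of $\mathbb R^d$. Then $C$ has finitely many components, each a path connected set of the same kind, and $\chi(C)$ is defined. If $f:C\to C$ is continuous and homotopic to the identity, its total fixed point index is $\chi(C)$. In particular, $f$ has a fixed point if $\chi(C)\ne0$. The index is additive and depends only on $f$ near its fixed points. At an interior fixed point where $f$ is $C^1$ and $\mathrm{Id}-Df$ is invertible, it equals the sign of $\det(\mathrm{Id}-Df)$.

**Fact 2** (Durfee, 1983). Let $f\ge0$ be a continuous semialgebraic function on a compact semialgebraic set. For all small $\alpha>0$, the inclusion $\{f=0\}\subset\{f\le\alpha\}$ is a homotopy equivalence.

**Fact 3** (Transversality; Golubitsky and Guillemin, 1973, Chapter II). Consider finitely many smooth conditions on the values or first derivatives of a curve, at one parameter or at two distinct parameters. Suppose that each has codimension greater than the number of parameters involved, including any auxiliary ones. Then an arbitrarily $C^\infty$-small perturbation of the curve avoids all these conditions. If they are already avoided for parameters near a closed set, the curve can be kept fixed on that set.
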